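# First-order quantum transitions in satisfiable random regular XORSAT at small connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study satisfiable $k$-XORSAT on random $c$-regular hypergraphs in a transverse field. For all $k,c\ge3$ with $k\ne c$ and $kc$ even, we prove that the ground state undergoes a first-order transition. This includes planted 3-XORSAT with $c=4$, and 4-XORSAT with $c=3$ and uniformly random signs. The proof uses no large parameter and no numerical input. We also show that the replica symmetric quantum cavity method is exact for these models. The minimum gap tends to zero, and it is exponentially small once an arbitrarily weak ferromagnetic mean-field transverse coupling is added. The case $k=c=3$ is not covered.

---

The Quantum Adiabatic Algorithm (QAA) [1] minimizes a cost function by slowly removing a transverse field. Its speed is limited by the phase transitions met along the way, and first-order transitions are expected to be the most harmful. It is therefore important to know the order of the transition for typical instances in which each variable enters only a few short constraints.

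Jörg, Krzakala, Semerjian and Zamponi [2] addressed this question for random regular 3-XORSAT. They solved the quantum cavity equations [3] numerically and found a jump of the transverse magnetization. They argued that this should be generic, and proposed the satisfiable model with connectivity four as a natural source of hard instances with a unique solution. Farhi *et al.* [4] added further numerical evidence and a duality.

The rigorous results known to us concern other regimes. First-order transitions are established in fully connected quantum models [5]. Expander codes are stable in a weak field [6], and specially deformed code Hamiltonians have solvable coexistence points [7]. For classical models one typically uses a large parameter [8] or solves a variational problem in finitely many variables [9,10]. Neither route is available here, because the order parameter is a law on imaginary-time trajectories of unbounded length.

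In this Letter we prove that a first-order transition occurs without solving the cavity equations. We first show that the trajectories around a clause lose their memory in imaginary time. If the energy has no kink, this forces long-range order, at every field, in exactly one of the model and its dual. On an expander both kinds of order are stable, so one cannot turn continuously into the other.

*Methods.—* There are $N$ spins and $M=cN/k$ clauses. Each spin has $c$ half-edges, each clause has $k$, and the two sets of half-edges are matched uniformly at random. Let $Z_a=\prod_{i\in a}\sigma_i^z$, $m_x=N^{-1}\sum_i\sigma^x_i$, and

$$H=\sum_a(1-J_aZ_a)-\Gamma\sum_i\sigma_i^x ,\qquad J_a=\pm1. \tag{1}$$

Spin flips reduce any satisfiable instance to $J_a=1$, which we assume unless stated otherwise. For $J,\Gamma>0$ put

$$\mathsf A=J\sum_aZ_a+\Gamma\sum_i\sigma_i^x .$$

Its top eigenvalue $\lambda_N(J,\Gamma)$ is simple, and the ground energy of (1) is $E_0=M-\lambda_N(1,\Gamma)$.

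A *slab* is the path integral for $\langle v|e^{\ell\mathsf A}|v\rangle$. It is *wired* if $|v\rangle=|{\uparrow}\rangle^{\otimes N}$ and *free* if $|v\rangle=|+\rangle^{\otimes N}$. The top eigenvector is nonnegative in both the $\sigma^z$ and $\sigma^x$ bases, so its overlap with either vector is at least $2^{-N/2}$. Hence

$$0\le \lambda_N-\ell^{-1}\ln\langle v|e^{\ell\mathsf A}|v\rangle\le N\ell^{-1}\ln2. \tag{2}$$

Slab measures are ferromagnetic and obey the Griffiths inequalities. An infinite slab at fixed $N$ gives the ground-state process.

The *dual model* [4] has a spin $\tau_a$ on each clause, with $Z_a\mapsto\tau_a^x$ and $\sigma_i^x\mapsto\prod_{a\ni i}\tau_a^z$. It is our model with $(k,c,J,\Gamma)$ replaced by $(c,k,\Gamma,J)$. This map identifies the sectors of the two models that are invariant under all spin-flip symmetries, and these sectors contain the ground states. Thus $\lambda_N$ is the same for both.

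For a finite union $K$ of time intervals, set

$$W_K=\exp\Big(-2J\int_KZ_a(t)\,dt\Big).$$

This factor reverses the sign of $Z_a$ during $K$, which in the dual amounts to conjugation by $\tau_a^z$. So the ground-state mean of $W_K$ equals the dual ground-state mean of $\prod_{t\in\partial K}\tau_a^z(t)$.

We also use the random-cluster representation, as in [11]. A configuration $\omega$ consists of *checks* on the time lines of the clauses and *cuts* on those of the spins. A spin history is compatible with $\omega$ if it jumps only at cuts, has $Z_a=1$ at every check of $a$, and obeys the boundary conditions. Compatible histories form a vector space over $\mathbb F_2$, of dimension $n(\omega)$. Give $\omega$ the weight $2^{n(\omega)}$ relative to Poisson checks of rate $2J$ and Poisson cuts of rate $\Gamma$. A uniform compatible history then has the slab law. Given the history, the checks are Poisson of rate $J(1+Z_a)$, and the cuts are the jumps together with an independent Poisson process of rate $\Gamma$.

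Call $\omega$ larger if it has more checks and fewer cuts. Since $n$ is supermodular, the standard comparison theorems [12] give three facts.

- The law of $\omega$ satisfies the FKG inequality.
- It increases with $J$ and decreases with $\Gamma$.
- Given $\omega$ outside a time interval, its law inside lies between the free and wired laws.

*Results.—* Our main result is the following.

**Theorem 1.** *Let $k,c\ge3$, with $k\ne c$ and $kc$ even. Then $E_0/N$ converges in probability to a concave function $e(\Gamma)$, and there is $\Gamma_c\in(0,\infty)$ with*
$$e'(\Gamma_c-)>e'(\Gamma_c+).$$
*Thus the limiting transverse magnetization $-e'$ jumps at $\Gamma_c$. If $c<k$, the same holds with independent uniform signs $J_a$.*

To state the cavity formula, let $\rho$ be the law of the trajectory of one isolated spin in the field $\Gamma$, with periodic or wired boundary conditions. Put $\mathcal S=J\int x_1(t)\cdots x_k(t)\,dt$. For a permutation-symmetric law $\pi$ of $k$ trajectories, with marginal $\mu$, define

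$$\Phi(\pi)=\frac ck\Big[\pi(\mathcal S)-D(\pi\|\mu^{\otimes k})\Big]-D(\mu\|\rho),$$

where $D$ is relative entropy.

**Theorem 2.** *Let $k,c\ge3$ with $kc$ even. For all $\beta,\Gamma>0$, with $J=1$ and $\rho$ periodic on $[0,\beta]$,*
$$N^{-1}\ln\operatorname{Tr}e^{-\beta H}\longrightarrow\ln(2\cosh\beta\Gamma)-\beta c/k+\max\Phi$$
*in probability. Every maximizer solves the replica symmetric cavity equation (5) below.*

By the gap we mean the gap in the flip-invariant sector, where the QAA runs.

**Corollary.** *Take $k,c$ as in Theorem 1 and $J_a=1$.*

*(i) The minimum gap of $H$ over any fixed neighborhood of $\Gamma_c$ tends to zero in probability.*

*(ii) For every sufficiently small $\kappa>0$, the minimum over $\Gamma$ of the gap of $H-\kappa Nm_x^2$ is exponentially small in $N$, with probability tending to one.*

*Exactness of the cavity method.—* We express $\max\Phi$ as an operator norm, following the method developed for classical pair interactions in [9]. Let $p=c/(c-1)$ and

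$$\Lambda(f_1,\dots,f_k)=\int e^{\mathcal S}\prod_jf_j(x_j)\,d\rho^{\otimes k}.$$

Write $\Lambda(f)=\Lambda(f,\dots,f)$, and let $\Lambda_*$ be its supremum over $f\ge0$ with $\|f\|_p=1$. Let $\pi_f$ be the probability law proportional to $e^{\mathcal S}f^{\otimes k}\rho^{\otimes k}$.

If $d\mu/d\rho=f^p$, a rearrangement gives

$$\Phi(\pi)=\frac ck\big[\ln\Lambda(f)-D(\pi\|\pi_f)\big]. \tag{3}$$

Conversely, $\Phi(\pi_f)\ge\frac ck\ln\Lambda(f)$ whenever $\|f\|_p=1$, because $\mu(\ln f^p)\le D(\mu\|\rho)$ for every $\mu$. Hence $\max\Phi=\frac ck\ln\Lambda_*$.

For a finite set $\Theta$ of times put $\chi_\Theta(x)=\prod_{t\in\Theta}x(t)$ and $\mathcal Tf(\Theta)=\rho(f\chi_\Theta)$. Expanding $e^{\mathcal S}$ gives

$$\Lambda(f_1,\dots,f_k)=\int\prod_j\mathcal Tf_j\,d\rho', \tag{4}$$

where $\rho'$ is a positive multiple of the Poisson law of rate $J$. Note that $\rho(\chi_\Theta)\ge0$ for every $\Theta$.

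**Lemma 1.** *If $kc$ is even, then $\|\mathcal Tf\|_k^k\le\Lambda_*\|f\|_p^k$ for every real $f$.*

*Proof.* For even $k$ we have $\|\mathcal Tf\|_k^k=\Lambda(f)\le\Lambda(|f|)$.

For even $c$ we bound the adjoint $\mathcal T^*:L^{k/(k-1)}(\rho')\to L^c(\rho)$. Expanding $\|\mathcal T^*v\|_c^c$ gives a $c$-linear form in $v$ with nonnegative kernel $\rho(\chi_{\Theta_1}\cdots\chi_{\Theta_c})$. It therefore suffices to consider $v\ge0$ of norm one. Put $g=\mathcal T^*v$ and $f=(g/\|g\|_c)^{c-1}$. Then $\|f\|_p=1$, and the same expansion shows that $\mathcal Tf\ge0$. Thus
$$\|g\|_c=\int v\,\mathcal Tf\,d\rho'\le\|\mathcal Tf\|_k=\Lambda(f)^{1/k}\le\Lambda(|f|)^{1/k}\le\Lambda_*^{1/k}.\qquad\square$$

By (3), a maximizer of $\Phi$ has the form $\pi_f$ with $\Lambda(f)=\Lambda_*$. By Lemma 1 and Hölder's inequality, the functional $\Lambda(\cdot,f,\dots,f)/\Lambda_*$ has norm one on $L^p$, attained at $f$. Its density $\nu$ is therefore $f^{p-1}$. This gives

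$$\mu=\nu^c\rho,\qquad \nu(x_1)=\Lambda_*^{-1}\int e^{\mathcal S}\prod_{j=2}^k\nu(x_j)^{c-1}\rho(dx_j). \tag{5}$$

Let $\Phi_2,\Lambda_2$ be the corresponding objects for two replicas. Rescale $\Lambda$ and $\rho'$ so that $\Lambda_*=1$. For a function $\phi(x,y)$ of two trajectories, put
$$h_\Theta(y)=\mathcal T[\phi(\cdot,y)](\Theta),\qquad \alpha(\Theta)=\|h_\Theta\|_p .$$
Lemma 1, Minkowski's integral inequality, and Lemma 1 again give

$$\Lambda_2(\phi)=\int\Lambda(h_\Theta)\,d\rho'\le\int\alpha^k\,d\rho'\le\Big(\int\|h_\cdot(y)\|_k^p\,\rho(dy)\Big)^{k/p}\le\|\phi\|_p^k. \tag{6}$$

The same steps show that $\|\mathcal T\otimes\mathcal T\|_{p\to k}\le1$. In particular, $\max\Phi_2=2\max\Phi$.

*Proof of Theorem 2.* Let $\mathcal Z=\int e^{\sum_a\mathcal S_a}d\rho^{\otimes N}$. Let $\mathcal L$ be the symmetrized empirical law of the $k$ trajectories in a clause. Recording trajectories at rational times places $\mathcal L$ in a compact space of laws.

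Sample the graph and independent trajectories of law $\rho$, and observe them on a finite time grid. By Stirling's formula, a feasible type $\pi$ has probability
$$\exp\big[-ND(\mu\|\rho)-MD(\pi\|\mu^{\otimes k})+O(\ln N)\big].$$
Replacing $\mathcal S$ by a Riemann sum of mesh $h$ costs at most $2Jh$ per jump, and the number of jumps has all exponential moments. The projective limit theorem and Varadhan's lemma [14] therefore give

$$\limsup N^{-1}\ln\mathbb E\,\mathcal Z[\mathcal L\in\mathcal C]\le\sup_{\mathcal C}\Phi$$

for closed sets $\mathcal C$, where the bracket restricts the integral. For the whole space the limit exists and equals $\max\Phi$. The function $\Phi$ is upper semicontinuous, and the same statements hold for two replicas.

By (6), $\mathbb E\mathcal Z^2\le e^{o(N)}(\mathbb E\mathcal Z)^2$. So $\mathcal Z\ge\mathbb E\mathcal Z/2$ with probability $e^{-o(N)}$. Switching two edges changes $\ln\mathcal Z$ by a bounded amount, so Azuma's inequality gives exponential concentration of $N^{-1}\ln\mathcal Z$. Hence $N^{-1}\ln\mathcal Z\to\max\Phi$. Restoring the normalization of $\rho$ gives the formula. $\square$

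The same proof applies to wired slabs. By (2), $\lambda_N/N$ then converges to a convex function $\lambda(J,\Gamma)$, homogeneous of degree one. By duality it suffices to prove Theorem 1 for $c>k$.

The statement about random signs also reduces to this case. For $c<k$ the clause matrix has rank $M-o(N)$ with high probability [13]. Changing $o(N)$ signs then makes the instance satisfiable, and this changes $E_0$ by $o(N)$.

The next lemma describes near-equality in (6). It is essential that its constant does not depend on the length of the slab.

**Lemma 2.** *Let $c>k$ and $kc$ even. For every $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon,k,c$, with the following property. If $\Phi_2(\pi)\ge2\max\Phi-\delta$, then $\pi$ is within $\epsilon$ in total variation of a law under which the two replicas are independent.*

*Proof.* Here $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in the slab. Let $\phi^p$ be the density of the one-site marginal of $\pi$. By (3), $\Lambda_2(\phi)=1-o(1)$ and $D(\pi\|\pi_\phi)=o(1)$. So every term of (6) is $1-o(1)$. Put
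$$\xi(y)=\|\phi(\cdot,y)\|_p,\qquad g_\Theta=h_\Theta/\alpha(\Theta).$$

We first determine the modulus of $g_\Theta$. Draw $y$ from the probability law $\xi^p\rho$. The random function $|h_\cdot(y)|^p/\xi(y)^p$ lies in the unit ball of $L^{k/p}(\rho')$. Its mean $\alpha^p$ has norm $1-o(1)$. By uniform convexity, its expected distance from the mean is $o(1)$. Pairing with $\alpha^{k-p}$ gives
$$\int\alpha^k\,\big\||g_\Theta|^p-\xi^p\big\|_1\,d\rho'=o(1).$$
Consequently, outside a set of $\alpha^k\rho'$-measure $o(1)$,
$$\big\||g_\Theta|-\xi\big\|_p=o(1),\qquad\Lambda(g_\Theta)=1-o(1).$$

We next determine its sign. Write such a function as $g=g_+-g_-$, and put $w_\pm=\|g_\pm\|_p^p$, so that $w_++w_-=1$. Define an exchangeable law on $s\in\{\pm\}^k$ by
$$P(s)=\frac{\Lambda(g_{s_1},\dots,g_{s_k})}{\Lambda(|g|)}\le(1+o(1))\prod_jw_{s_j}^{1/p}.$$
Since cross-entropy is at least entropy, this bound gives
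$$\operatorname{Ent}(s)\ge(k/p)\operatorname{Ent}(s_1)-o(1).$$
On the other hand, the mean of $s_1\cdots s_k$ is $\Lambda(g)/\Lambda(|g|)=1-o(1)$. The last sign is thus almost determined by the others, and
$$\operatorname{Ent}(s)\le(k-1)\operatorname{Ent}(s_1)+o(1).$$
Because $c>k$, we have $k/p=k-k/c>k-1$. Hence $\operatorname{Ent}(s_1)=o(1)$. One constant pattern has probability $1-o(1)$, and therefore $\max w_\pm=1-o(1)$.

So $\|\varsigma_\Theta g_\Theta-\xi\|_p=o(1)$ for a sign $\varsigma_\Theta$. The product function
$$q(x,y)=\mathcal T^*(\varsigma\alpha^{k-1})(x)\,\xi(y)^{p-1}$$
satisfies $\|q\|_c\le1$ and $\int q\phi=1-o(1)$. By uniform convexity and $\phi\ge0$, the function $\phi$ is $o(1)$-close in $L^p$ to the product function $|q|^{c-1}$.

The multilinear form $\Lambda_2$ has a positive kernel and norm one. Hence $\pi_\phi$ is $o(1)$-close to a product law. Pinsker's inequality gives the same for $\pi$. $\square$

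*Loss of memory in imaginary time.—* We now fix a sequence of graphs with the following properties, all of which hold almost surely.

First, $\lambda_N/N\to\lambda$.

Second, take $J=1$, any $\Gamma$, and any wired slab $[-T,T]$ with integer $T$. For $n=1,2$ independent replicas and every closed $\mathcal C$,

$$\limsup N^{-1}\ln P(\mathcal L\in\mathcal C)\le\sup_{\mathcal C}\Phi_n-n\max\Phi, \tag{7}$$

where $\Phi_1=\Phi$. This follows from the preceding section and the Borel–Cantelli lemma. Countably many $\mathcal C$ suffice by compactness. Rational $\Gamma$ suffice because the path weight $\Gamma^{\#\mathrm{jumps}}$ is monotone and the right side is continuous in $\Gamma$.

Third, the graphs expand [15]. There is $\alpha_0>0$ such that, for every fixed $\eta>0$ and large $N$, each set $U$ of spins with $\eta N\le|U|\le\alpha_0N$ meets at least $|U|/2$ clauses exactly once. The same holds in the dual. This is where we need both degrees to be at least three.

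We write $\operatorname{Lim}$ for the limit in $N$ along a fixed nonprincipal ultrafilter.

**Lemma 3.** *Fix $J,\Gamma$ and $\epsilon>0$. There is $t_0$ such that, in every finite wired slab, the spin histories before time $s$ and after time $s+t_0$ have mutual information $\mathcal I$ with $\operatorname{Lim}\mathcal I/N\le\epsilon$.*

*Proof.* Consider histories between times $s$ and $t$ that are compatible with $\omega$ there and are all up at time $s$. Let $V(s,t)\subset\mathbb F_2^N$ be the space of their values at time $t$. We allow $s>t$. This space shrinks when $\omega$ increases, and grows when $s$ moves away from $t$.

In the wired slab $[-u,v]$ define
$$d(u,v)=\operatorname{Lim}N^{-1}E\dim V(-u,0).$$
By stochastic comparison, $d$ increases in both arguments. Since $d\le1$, the quantity $\Delta(r)=\sup d-d(r,r)$ tends to zero as $r\to\infty$.

Shift the slab to $[-u,v]\supset[0,3r]$. By the Markov property it suffices to bound $\mathcal I(\sigma(0);\sigma(3r))$. Let $\mathcal P$ and $\mathcal F$ be the parts of $\omega$ before $r$ and after $2r$. Define the cosets
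$$\zeta=\sigma(r)\bmod V(0,r),\qquad\zeta'=\sigma(2r)\bmod V(3r,2r).$$

Multiplying by a compatible history that is all up until time $0$ preserves $\sigma(0)$ and can move $\sigma(r)$ anywhere in its coset. Thus, given $(\mathcal P,\zeta)$, the configuration $\sigma(0)$ is independent of everything after $r$. The corresponding statement holds on the other side. By data processing,

$$\mathcal I(\sigma(0);\sigma(3r))\le\mathcal I(\mathcal P;\mathcal F)+\operatorname{Ent}(\zeta|\mathcal P)+\operatorname{Ent}(\zeta'|\mathcal F).$$

The second term is at most $\ln2\,E[\dim V(-u,r)-\dim V(0,r)]$. By comparison with the wired slab $[0,v]$, its limit per spin is at most $\Delta(r)\ln2$. The third term is bounded in the same way.

For the first term, use as a reference the wired slab $[r,v]$, whose law does not depend on $\mathcal P$. Given $\mathcal P$, couple its configuration $\omega^0$ with $\omega$ so that $\omega\le\omega^0$ on $[r,2r]$. Then
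$$V^0:=V(r,2r;\omega^0)\subset V:=V(-u,2r;\omega).$$

Given the configuration up to time $2r$, the weight of $\mathcal F$ depends on it only through the factor $2^{\dim(V\cap V(v,2r))}$. In the reference slab, $V$ is replaced by $V^0$. The ratio of the two factors lies between $1$ and $2^{\dim V-\dim V^0}$. So the two conditional laws have relative entropy at most $(\dim V-\dim V^0)\ln2$.

Mutual information is at most the mean relative entropy to any fixed reference. By joint convexity,
$$\mathcal I(\mathcal P;\mathcal F)\le\ln2\,E[\dim V-\dim V^0].$$
The limit per spin is again at most $\Delta(r)\ln2$. Take $t_0=3r$ with $r$ large. $\square$

In the wired slab $[-T,T]$, the distribution of $\mathcal L$ has a limit along the ultrafilter. By (7), it is the distribution of a random maximizer $\pi$ of $\Phi$.

Under $\pi$, consider the joint law of the trajectories before $s$ and after $t$. Let $\operatorname{dep}(\pi;s,t)$ be its total variation distance from the product of its two marginals.

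**Lemma 4.** *Let $c>k$ and $kc$ even. Given $\Gamma$ and $\epsilon>0$, there is $t_0$, independent of $T$, such that $P(\operatorname{dep}(\pi;s,t)>\epsilon)\le\epsilon$ whenever $t-s\ge t_0$.*

*Proof.* If the bound fails, it fails for the restriction to some finite time grid. On that grid, the event $\operatorname{dep}(\mathcal L;s,t)\ge\epsilon$ has probability at least $\epsilon$ along the ultrafilter.

Now take the history before $s$ from one replica and the history after $t$ from an independent replica. By the entropy inequality, the same event has probability at least $\exp[-(\mathcal I+\ln2)/\epsilon]$.

This event confines the two-replica empirical law to a closed set at distance at least $\epsilon/3$ from all product laws. By Lemma 2 and (7), its probability is at most $e^{-\delta N+o(N)}$, where $\delta$ depends only on $\epsilon,k,c$. Hence $\operatorname{Lim}\mathcal I/N\ge\epsilon\delta$. For large $t_0$ this contradicts Lemma 3. $\square$

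*Order and dual order.—* Suppose, toward a contradiction, that $e$ is differentiable on $(0,\infty)$. By homogeneity, $\lambda$ is then differentiable in both couplings. Lemmas 5 and 6 apply equally to the model and to its dual.

We call an observable of one clause, in a bounded time window, *neutral* if it is a linear combination or time average of the following:

- products of monomials of even degree in each of the clause's spins;
- such products multiplied by $Z_a(t)$ and integrated over $t$;
- the factors $W_K$.

Each is the conditional mean, given the spins, of a local function of $\omega$. Indeed, up to explicit constants, $\sigma_i(s)\sigma_i(t)$ is the mean parity of the cuts in $[s,t]$, and $W_K$ is the mean parity of the checks in $K$. Also, $J(1+Z_a)$ is the intensity of the checks. We write $\bar O$ for the average of $O$ over clauses.

**Lemma 5.** *Each neutral $O$ has a value $\langle O\rangle$, invariant under time shifts, such that*
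$$\operatorname{Lim}E(\bar O-\langle O\rangle)^2\to0$$
*as the couplings approach $(J,\Gamma)$ and the ends of a wired slab recede from the window of $O$. This includes the ground-state process. In particular, $\langle O\rangle$ is continuous in the couplings.*

*Proof.* On $[-T,T]$, compare the wired law with couplings $(Je^\eta,\Gamma e^{-\eta})$ and the free law with couplings $(Je^{-\eta},\Gamma e^\eta)$. Let $N\to\infty$, then $T\to\infty$, then $\eta\to0$. By (2), convexity and differentiability, both laws have mean check density tending to $J(c/k+\partial_J\lambda)$ and mean cut density tending to $\Gamma(1+\partial_\Gamma\lambda)$.

Fix $\epsilon>0$. For suitable $T$ and $\eta$, a monotone coupling therefore has at most $\epsilon N$ expected discrepancies in some window of the required length. After a time shift, every sufficiently large slab with couplings in these ranges lies between the two laws. This includes time-dependent couplings.

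Thus averages of bounded local functions of $\omega$ have a common, shift-invariant limiting mean. Domination by Poisson processes lets us truncate the unbounded functions that occur.

It remains to prove concentration. An exponential tilt of the number of cuts or checks in the window changes a coupling there. Every small enough tilt therefore changes the mean by at most $2\epsilon N$. By Chernoff's bound, both counts have variance $O(\epsilon^2N^2)$.

Let $Y$ be the number of checks minus the number of cuts in the window, and let $F$ be a sum of bounded local functions. For a constant $C$, both $CY+F$ and $CY-F$ are increasing. FKG then gives $\operatorname{Var}F\le C^2\operatorname{Var}Y$, as in [16]. Conditioning on the spins only reduces the variance. $\square$

The correlation $\langle\sigma(0)\sigma(t)\rangle$ is nonnegative and nonincreasing for $t\ge0$, by its ground-state spectral representation. Let $Q$ be its limit as $t\to\infty$. The corresponding quantity for the dual is
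$$Q'=\lim_{t\to\infty}\langle W_{[0,t]}\rangle .$$
For $L>0$ define the block spins and their products by
$$b_i(t)=\frac1L\int_{t-L/2}^{t+L/2}\sigma_i(s)\,ds,\qquad B_a(t)=\prod_{i\in a}b_i(t).$$

**Lemma 6.** *There is $\epsilon_0=\epsilon_0(k,c)>0$ with the following properties.*

*(a) If, for some $L>0$ and $u\in(0,1]$,*
$$\big\langle(B/u-1)^2\big\rangle<\epsilon_0u^2, \tag{8}$$
*then $Q>0$.*

*(b) Conversely, suppose that $Q>0$ and that, for every $L$,*
$$\lim_{s\to\infty}\langle b(0)^2b(s)^2\rangle=\langle b^2\rangle^2. \tag{9}$$
*Then (8) holds with $u=Q^{k/2}$ and $L$ large.*

*Proof.* (a) Work in the ground-state process, and put $\eta=4(c/k)\epsilon_0u^2$. Call a clause bad at time $t$ if $B_a(t)<u/2$. By Lemma 5, with limiting probability one there are at most $\eta N$ bad clauses at each of any finite set of times. At these times, at most $k\eta N$ spins have $|b_i|<u/2$.

Let $U(t)$ be the set of spins whose block sign at time $t$ differs from that at time $0$. A clause meeting $U(t)$ exactly once is bad at one of the two times. Expansion therefore gives
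$$|U(t)|\le\alpha_0N\quad\Longrightarrow\quad|U(t)|\le4\eta N .$$

Advance $t$ in steps shorter than $uL/4$. Only spins with $|b_i|<u/2$ can change sign in one step. If $(4+k)\eta\le\alpha_0$, induction gives $|U(t)|\le4\eta N$ for every fixed $t$. For small $\epsilon_0$ it follows that
$$\langle b(0)b(t)\rangle\ge u^2/4-2(4+2k)\eta\ge u^2/8 .$$
Hence $Q\ge u^2/8$.

(b) As $L\to\infty$, we have $\langle b^2\rangle\to Q$, while $\langle b(0)b(s)\rangle\ge Q$ for all $s$. This gives the first limit below. Combining it with (9) gives $\langle b^4\rangle\to Q^2$, and hence the second:

$$\sup_s\big\langle(b(0)-b(s))^2\big\rangle\to0,\qquad\big\langle(b^2-Q)^2\big\rangle\to0. \tag{10}$$

It remains to identify the sign of $B$. Let $m_i\ge0$ be the mean of $b_i(s)$ in the wired slab $[0,T]$, with $L\ll s\ll T$. Pinning all spins at time $0$ splits the slab $[-T,T]$ into two independent halves. By the Griffiths inequalities, $E[b_i(-s)b_i(s)]\le m_i^2$ in that slab. So the average of $m_i^2$ is at least $Q-o(1)$.

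In the slab $[0,T]$, Lemma 5 and (10) show that $b_i(s)^2$ is close to $Q$ in mean square, on average over $i$. The average variance of $b_i(s)$ is therefore $o(1)$. Since $m_i\ge0$, the block spins are close to $+\sqrt Q$, and $B_a(s)$ is close to $Q^{k/2}$. The observable $(B-Q^{k/2})^2$ is neutral, so Lemma 5 gives (8). $\square$

Return to the model with $c>k$ and $J=1$. By Lemma 5, $\pi(O)\to\langle O\rangle$ in mean square as $T\to\infty$, for every neutral $O$. Lemma 4 then shows that means of widely separated neutral observables factorize. Applied to $b^2$, this proves (9). Applied to two factors $W_K$, it proves (9) for the dual.

**Lemma 7.** *At each $\Gamma$, exactly one of $Q$ and $Q'$ is positive.*

*Proof.* We first relate $W_K$ to the effect of flipping a single trajectory. Let $K$ be an interval, and let $\theta$ reverse a trajectory on $K$. By (5), every maximizer satisfies
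$$\pi(W_K)=\int\frac{\nu(\theta x)}{\nu(x)}\,\mu(dx),$$
and also

$$|\ln\nu(x)-\ln\nu(x')|\le2\,\big|\{t:x(t)\ne x'(t)\}\big| . \tag{11}$$

Erase two gaps of length $2r$ centered at the endpoints of $K$. Let $\tilde\mu$ and $\tilde\rho$ be the laws of what remains, and put $R=d(\theta\tilde\mu)/d\tilde\mu$.

By (11), $\nu^c$ and $d\tilde\mu/d\tilde\rho$ agree within a factor $e^{8cr}$. Flipping changes $\tilde\rho$ by a factor at most $\coth^2(2\Gamma r)$, which comes from the transitions across the two gaps. Hence

$$C^{-1}\,\tilde\mu(R^{1/c})\le\pi(W_K)\le C\,\tilde\mu(R^{1/c}), \tag{12}$$

where $C$ depends only on $r,\Gamma,c$.

Suppose that $Q>0$, and take $r=1$. Choose two blocks outside the gaps, one inside $K$ and one outside it. By (10), for large $L$ their block spins have the same sign except with mean probability $\epsilon$, where $\epsilon$ is as small as we wish. The flip $\theta$ reverses their relative sign. Hölder's inequality on this event and on its complement gives
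$$E\,\tilde\mu(R^{1/c})\le\epsilon^{1/c}+\epsilon^{1-1/c}$$
for long $K$ and large $T$. By (12), $Q'=0$.

Suppose instead that $Q=0$. Choose $r$ so that Lemma 4 holds across gaps of length $2r$ with $\epsilon=1/100$. Fix any length $\ell$. Let $z(s)$ be the total variation distance between the restriction of $\mu$ to $[s,s+\ell]$ and its image under a global flip. We show that $z$ is often small in at least one of two distant windows.

Take sets $\Theta,\Theta'\subset[0,\ell]$ of odd size. Even monomials in a window of length $\ell$ have mean at least $e^{-2\Gamma\ell}$, by comparison with an isolated spin. The second Griffiths inequality therefore gives, for $s>\ell$,
$$0\le\langle\chi_\Theta\,\chi_{\Theta'+s}\rangle\le e^{4\Gamma\ell}\langle\sigma(0)\sigma(s-\ell)\rangle .$$
The right side tends to zero as $s\to\infty$. By Lemmas 4 and 5,

$$\mu(\chi_\Theta)\,\mu(\chi_{\Theta'+s})\to0 \tag{13}$$

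in probability, as first $T$ and then $s$ tend to infinity.

Given its two endpoint values, the law of $\mu$ in the window has a bounded density relative to the isolated-spin bridge. By (11), this density is Lipschitz in the measure of disagreement between paths. So resampling by isolated-spin bridges between the points of a grid of mesh $h$ changes the law by $O(h)$ in total variation, uniformly in $\pi,s,T$. These bridges commute with the global flip. For a fixed fine grid we obtain
$$z(s)\le\frac1{100}+C'\max_\Theta|\mu(\chi_{\Theta+s})|,$$
where $\Theta$ ranges over the odd subsets of the grid.

By (13), for large $s$ and $T$ we have $\min\{z(0),z(s)\}\le1/50$ with probability at least $0.9$. One of the two windows therefore has $z\le1/50$ with probability at least $0.45$.

Place the two gaps immediately beside that window, so that $|K|=\ell+2r$. With probability at least $0.98$, the law $\tilde\mu$ is within $1/50$ of the product of its three pieces. Thus, with probability at least $0.4$, it is within $1/2$ of $\theta\tilde\mu$. On that event,
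$$\tilde\mu(R^{1/c})\ge\tilde\mu(\min\{R,1\})\ge1/2 .$$
Equation (12) gives $\langle W_K\rangle\ge1/(5C)$. This bound does not depend on $\ell$, so $Q'>0$. $\square$

*Proof of Theorem 1.* Condition (8) is open in $\Gamma$ by Lemma 5. By Lemma 6, the sets $\{Q>0\}$ and $\{Q'>0\}$ are therefore open. By Lemma 7, they partition $(0,\infty)$.

Both sets are nonempty. The all-up trial state gives $\langle1-Z_a\rangle\le k\Gamma/(cJ)$, and the mean jump rate of a spin is at most $2\Gamma$. So (8) holds with $u=1$ and $L=1/J$ when $\Gamma/J$ is small. Thus $Q>0$ for small $\Gamma$. The same argument in the dual gives $Q'>0$ for large $\Gamma$.

This contradicts the connectedness of $(0,\infty)$. Hence the concave function $e$ has a kink. $\square$

*Consequences for the gap.—* We now prove the Corollary. Put $X=Nm_x$. If the gap is at least $\Delta$, second-order perturbation theory gives
$$|E_0''|\le\Delta^{-2}\big\|[X,[H,X]]\big\|\le4k^2M/\Delta^2 .$$
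A fixed lower bound on the gap near $\Gamma_c$ would therefore exclude the kink. This proves (i).

For (ii), let $x_0\pm w$ be the two limiting magnetizations at $\Gamma_c$, with $w>0$, and put $u=m_x-x_0$. Up to an additive constant, the negative of the Hamiltonian is
$$\mathsf A_\kappa=\mathsf A(1,\Gamma_c)+N(\kappa u^2+hu),\qquad h=\Gamma-\Gamma_c+2\kappa x_0 .$$

Use the ground states of $H$ just on either side of $\Gamma_c$ as trial states. They show that, with high probability, the top eigenvalue $\lambda_\kappa$ exceeds the maximum of $\mathsf A_\kappa$ on the subspace $|u|\le w/2$ by at least $\kappa w^2N/2$, for every $h$.

Let $\psi$ be the top eigenvector. For a real function $F$ of $u$, in the $\sigma^x$ basis,

$$\langle F\psi|\lambda_\kappa-\mathsf A_\kappa|F\psi\rangle=\frac12\sum_{y,y'}\Big(\sum_aZ_a\Big)_{yy'}\big(F(y)-F(y')\big)^2\psi(y)\psi(y'). \tag{14}$$

Each $Z_a$ changes $u$ by at most $2k/N$. Taking $F=\exp[\gamma N(w/2-|u|)_+]-1$ gives
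$$\kappa w^2N\|F\psi\|^2\le M(e^{2k\gamma}-1)^2(\|F\psi\|+1)^2 .$$
For small fixed $\gamma>0$ this forces $\|F\psi\|\le1$. So $\psi$ has exponentially small weight on $|u|\le w/4$.

For large $\Gamma$, most of the weight has $u>0$. For small $\Gamma$ and $\kappa$, most $Z_a$ have mean near one. Most products $\sigma_i^x\sigma_j^x$ anticommute with such a $Z_a$, so $m_x^2$ has small mean and most of the weight has $u<0$.

By continuity there is a field at which $F\psi$ is orthogonal to $\psi$ for $F=\operatorname{sign}u$, where $\operatorname{sign}0=1$. For this $F$, the right side of (14) is exponentially small. This proves (ii). $\square$

*Conclusions.—* For satisfiable random regular XORSAT with $k,c\ge3$, $k\ne c$ and $kc$ even, we have shown that: *i)* the replica symmetric quantum cavity formula is exact at every temperature and field; *ii)* the ground state undergoes a first-order transition; *iii)* the minimum gap tends to zero, and is exponentially small after an arbitrarily weak ferromagnetic transverse coupling is added. This establishes the first-order scenario of [2] for the family $k=3$, $c=4$, $J_a=1$ proposed there.

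The argument does not locate the transition or prove that it is unique. Nor does it give an exponentially small gap at $\kappa=0$, because it does not exclude states of intermediate magnetization with the ground-state energy density at $\Gamma_c$. The frustrated models with $c>k$ lie outside its ferromagnetic setting. For $k=c=3$, the main example of [2], two steps are missing: Lemma 1 uses an even degree, and the entropy inequality in Lemma 2 is strict only for $c>k$.
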